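# Implicit Regularization in Tensor Factorization Beyond Rank One

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient flow over a tensor factorization with small initialization is believed to learn components incrementally. Existing proofs either stop at the first component or require an orthogonal, fully observed target. We prove a rank bound that holds at every stage of training. It applies to tensor completion with any observation pattern and almost all observed values, and to noiseless sensing of any tensor with almost all measurement operators. For almost every initialization direction, each limit of the dynamics as the initialization scale vanishes consists of finitely many steps, and on the $j$'th step at most $j$ components have left the scale of initialization. No orthogonality, balancedness, non-degeneracy or boundedness of the weights is assumed. When the steps are locally optimal, exactly one component is added at a time, at an explicitly given moment. An example shows that the bound is tight, and that equality fails in general.

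## 1 Introduction

An overparameterized model can fit its training data in many ways, and the optimizer decides which fit is returned. This *implicit regularization* is best understood in matrix factorization, where under suitable conditions gradient flow from a small initialization searches over matrices of increasing rank (Li et al., 2021). Tensor factorization, which is equivalent to a two layer network with multiplicative non-linearity, is the natural next case.

Razin et al. (2021) initiated its analysis. Their main theorem states that the factorization follows a trajectory of rank one tensors for an arbitrarily long time or distance. It assumes the Huber loss, a balanced initialization, and one component that dominates the rest from the start. Their experiments show much more: a second component emerges, then a third, and so on until the data is fit.

Later theory advanced in two directions. Kumar and Haupt (2025a) treat general data, but only up to the first saddle after the origin. Yarotsky et al. (2026) describe the whole trajectory, but only for fully observed targets that are diagonal in orthonormal bases.

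Treating all stages for general data raises three difficulties. The flow may pause at degenerate saddles. Learned components may collapse and later return. Weights may diverge, since best low rank approximations of a tensor need not exist (de Silva and Lim, 2008).

In this paper we prove a rank bound without excluding any of these behaviors. We show that for generic data the learned components act on the remaining ones through a force that takes finitely many values. Whatever the learned components do, their influence is then described by the times at which this force switches. Each component that emerges imposes one equation on those times. For almost every initialization there cannot be more equations than unknowns, so after $j$ transitions the tensor rank is at most $j$.

Section 2 sets up the model and Section 3 describes its limiting dynamics. Section 4 states the rank bound and its consequences, and Section 5 shows that the bound is tight. Sections 6 and 7 discuss related work and limitations. Full proofs are in Appendix A.

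## 2 Tensor Factorization

Fix an order $N\ge3$. A *problem* consists of a linear map $A:\mathbb R^{d_1\times\cdots\times d_N}\to\mathbb R^m$ and observations $y\in\mathbb R^m$. In tensor completion $A$ selects $m$ entries, and in tensor sensing it is arbitrary. The loss is
$$\mathcal L(W)=F(AW-y),\qquad F(e)=\tfrac1m\textstyle\sum_{i=1}^m\ell(e_i).$$
Throughout, $\ell$ is convex and semialgebraic, has a locally Lipschitz derivative, and satisfies $\ell(0)=0<\ell(x)$ for $x\neq0$. The $\ell_2$ loss and every Huber loss qualify. Norms are Euclidean.

Let $E=\mathbb R^{d_1}\times\cdots\times\mathbb R^{d_N}$ and $d=\dim E$. For $u=(u^1,\dots,u^N)\in E$ put $P(u)=u^1\otimes\cdots\otimes u^N$. An $R$-component factorization has weights $\theta=(\theta_1,\dots,\theta_R)\in E^R$, *end tensor* $W(\theta)=\sum_rP(\theta_r)$, and objective $\phi(\theta)=\mathcal L(W(\theta))$. The width $R$ is arbitrary. We call $z=AW$ the *fit* and $G=-\nabla\mathcal L(W)$ the *force*.

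We study gradient flow on $\phi$ from $\theta(0)=\alpha a$, where $a\in E^R$ is fixed and $\alpha\to0$. With $f_G(u):=\langle G,P(u)\rangle$, the flow reads
$$\tfrac{d}{dt}\theta_r=\nabla f_{G(t)}(\theta_r),\qquad r=1,\dots,R. \tag{1}$$
Whatever the force, (1) conserves $\|\theta_r^n\|^2-\|\theta_r^{n'}\|^2$ (Razin et al., 2021, Lemma 1).

We assume $\alpha\|a\|\le1$ and set $B=\max_{\|\theta\|\le1}\phi$. Then
$$\int_0^\infty\|\nabla\phi(\theta(t))\|^2dt\le B,\qquad \|\theta(t)-\theta(0)\|\le\sqrt{Bt}. \tag{2}$$
In particular the flow exists for all time. The fit stays in a compact set, on which the loss and the force are Lipschitz functions of it.

The relevant clock is *slow time* $s=\alpha^{N-2}t$. We write $\theta^\alpha(s),W^\alpha(s),z^\alpha(s),\phi^\alpha(s),G^\alpha(s)$ for the weights, end tensor, fit, loss and force at slow time $s$.

## 3 Dynamical Characterization

Since weights may diverge, we need a notion of stationarity that includes points at infinity.

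**Definition 1.** A vector $z\in\mathbb R^m$ is a *stationary fit* if there is a sequence of weights along which $AW(\theta)\to z$ and $(1+\|\theta\|)\|\nabla\phi(\theta)\|\to0$. Its *level* is $F(z-y)$ and its *force* is $-A^\top\nabla F(z-y)$. The problem is *regular* if stationary fits with the same level have the same force.

Regularity is generic in both of the settings that interest us.

**Proposition 1.**

(a) Every problem has finitely many levels. Their number is at most a constant $p$ that does not depend on $R$.

(b) For every $A$, the problem $(A,y)$ is regular for almost every $y$.

(c) For every tensor $W^*$, the problem $(A,AW^*)$ is regular for almost every $A$.

*Proof sketch (full proof in Subappendix A.3).* Generically, a level is a differentiable function of the data, and its derivative determines the force. ∎

The next result holds for all problems and all initializations.

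**Proposition 2.** Every sequence of scales $\alpha\to0$ has a subsequence along which the following hold.

(a) The loss $\phi^\alpha$ converges pointwise to a non-increasing step function $v$ with finitely many jumps. For almost every $s$, each limit point of $z^\alpha(s)$ is a stationary fit of level $v(s)$.

(b) The force $G^\alpha$ converges weak-$*$ in $L^\infty$ to a function $G(\cdot)$. If the problem is regular, then for almost every $s$ we have $G^\alpha(s)\to G(s)$, and $G(s)$ is the force of level $v(s)$.

(c) Let $u_r$ solve
$$\tfrac{d}{ds}u_r=\nabla f_{G(s)}(u_r),\qquad u_r(0)=a_r, \tag{3}$$
on its maximal interval $[0,\tau_r)$. Then $\theta_r^\alpha/\alpha\to u_r$ uniformly on compact subsets of $[0,\tau_r)$.

*Proof sketch (full proof in Subappendix A.4).* We sharpen (2) to $\|\theta(t)\|=o(\sqrt t)$. This forces the flow to be nearly stationary, in the sense of Definition 1, at most times. ∎

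**Definition 2.** We call such a subsequence a *limit staircase*.

- A jump of $v$ is a *drop*. Component $r$ *wakes* at $\tau_r$ if $\tau_r<\infty$, and is *dormant* before $\tau_r$.
- The *transitions* $s_1<\dots<s_J$ are the times at which the loss drops or a component wakes. Set $s_0=0$ and $s_{J+1}=\infty$.
- *Step* $j$ is the interval $(s_j,s_{j+1})$. We denote its loss by $v_j$, and the number of components with $\tau_r\le s_j$ by $k_j$.
- A step is *bounded* if $\theta^\alpha(\sigma)$ has a bounded subsequence for some $\sigma$ in the step.

When $G(\cdot)$ is constant on step $j$, as it always is for a regular problem, we denote its value by $G_j$.

Let $T_G(u)\in(0,\infty]$ be the blow-up time of $u'=\nabla f_G(u)$ started at $u$, under a constant force $G$. Until the first component wakes, all weights are $O(\alpha)$. Hence step $0$ is bounded, $G_0=-\nabla\mathcal L(0)$, and $s_1=\min_rT_{G_0}(a_r)$.

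## 4 Implicit Tensor Rank Minimization

Proposition 2 allows any number of components to wake together, and the transition times depend on the initialization in a way we cannot compute. Our main result bounds the rank nonetheless.

**Theorem 1.** Consider a regular problem and any $R$. For almost every $a\in E^R$, every limit staircase has the following properties.

(i) **Rank.** $k_j\le j$ for $j=0,\dots,J$. Thus for every $\sigma<s_{j+1}$, the end tensor is within $O(\alpha^N)$ of a tensor of rank at most $j$, uniformly over $[0,\sigma]$.

(ii) **Every transition is visible.** For $j=1,\dots,J$ there is $c>0$ with the following property. For each small $\delta>0$, the set $\{z^\alpha(s):|s-s_j|\le\delta\}$ has diameter at least $c$ once $\alpha$ is small. If step $j-1$ is bounded, then moreover $v_j<v_{j-1}$.

(iii) **No stalling in order three.** If $N=3$ and $J<R$, then $v_J=\min\mathcal L$.

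*Proof sketch (full proof in Subappendix A.5).* In self-similar coordinates, the points that blow up at a prescribed time lie on stable manifolds of saddles, hence on hypersurfaces. So $j+1$ awake components impose $j+1$ constraints, while only $j$ transition times are available to meet them. For (ii), a waking component would blow up in the true flow if the force stayed nearly constant. ∎

When all steps are bounded, the transitions are exactly the drops, and the theorem says that *after $j$ drops of the loss, the tensor rank is at most $j$*. In that case $J<p$, so the rank is bounded independently of the width. If also $N=3$ and $R\ge p$, the staircase ends at the global minimum.

To compare with Razin et al. (2021), define a *balanced rank $j$ trajectory* as the end tensor of gradient flow over a $j$-component factorization in which the vectors of each component have equal norms.

**Corollary 1.**

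(a) In the setting of Theorem 1, fix $\sigma<s_{j+1}$ and $D,T>0$. Starting from any $s\le\sigma$ with $\|\theta^\alpha(s)\|\le D$, the end tensor stays within $O(\alpha)$ of a balanced rank $j$ trajectory for $T$ units of original time.

(b) Consider any problem with $G_0\ne0$. Suppose $\min_rT_{G_0}(a_r)$ is finite and attained by a single component. This holds for almost every $a$, and also under Assumptions 2 and 3 of Razin et al. (2021). Then there is $\eta>0$ with the following property. Let $\rho>0$ satisfy $\|\nabla\mathcal L(W)-\nabla\mathcal L(0)\|\le\eta$ whenever $\|W\|\le\rho$, and let $T,\epsilon>0$. For all small $\alpha$, the end tensor reaches the sphere of radius $\rho$. It then stays for time $T$ within $\epsilon$ of a balanced rank one trajectory that starts on this sphere.

*Proof sketch (full proof in Subappendix A.6).* Deleting the dormant components and balancing the others is a small perturbation of the weights. ∎

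Under Assumption 1 of Razin et al. (2021), the gradient of the Huber loss is constant inside each of their reference spheres. Part (b) therefore contains their Theorem 2.

The next corollary concerns the solution returned after infinite training time.

**Corollary 2.** In the setting of Theorem 1, suppose the last step is bounded and $v_J=\min\mathcal L$. Along a subsequence of scales, gradient flow converges as $t\to\infty$, and its final end tensor tends to a global minimizer of rank at most $J$. If $y=AW^*$ and $Jd<m$, then for almost every $A$ this minimizer is $W^*$.

*Proof sketch (full proof in Subappendix A.7).* The length of the remaining trajectory tends to zero. ∎

Finally, we give a condition under which the bound of Theorem 1 is an equality. Let $X_k$ be the closure of $\{AW:\operatorname{rank}W\le k\}$. Call step $j$ *locally optimal* if $z^\alpha(s)$ converges, for all $s$ in the step, to one strict local minimizer of $F(\cdot-y)$ on $X_{k_j}$. Weights may diverge on such a step. Step $0$ is always locally optimal, since $X_0=\{0\}$.

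**Theorem 2.** Consider any problem, regular or not, and any $R$. For almost every $a$ and every limit staircase, if steps $0,\dots,j$ are locally optimal then $k_j=j$. If $G_j=0$ or $j=R$, step $j$ is the last. Otherwise
$$s_{j+1}=s_j+\min_{r:\,\tau_r>s_j}T_{G_j}\big(u_r(s_j)\big)<\infty,$$
exactly one component attains the minimum, and $v_{j+1}<v_j$.

*Proof sketch (full proof in Subappendix A.8).* The fit cannot leave a strict local minimizer until a new component grows. The count behind Theorem 1 shows that only one does. ∎

Thus, as long as its steps are locally optimal, gradient flow performs a greedy search. It raises the number of components by one at a time, and stops only at a global minimum or when no components remain.

## 5 Tightness

**Proposition 3.** Let $d_1=\dots=d_N=m\ge2$ and $R\ge m$. Observe only the diagonal entries, with non-zero values and the $\ell_2$ loss, and let $a$ be standard Gaussian. Almost surely there are $m$ transitions, all of them drops.

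- With probability $\prod_{i<m}(1-i/R)$, the end tensor converges on each step $j$ to a tensor of rank exactly $j$.
- With probability $R^{1-m}$, we have $k_1=\dots=k_m=1$.

*Proof sketch (full proof in Subappendix A.9).* The observed entries decouple, and each is learned by a uniformly random component. ∎

The first event shows that Theorem 1(i) cannot be improved. The second shows that a drop need not involve a new component, so equality requires a hypothesis such as that of Theorem 2. Note also that $y\otimes\mathbf 1\otimes\cdots\otimes\mathbf 1$ fits this data. Exact rank minimization is therefore false at the generality of Theorem 1.

## 6 Related Work

Greedy low rank learning in matrix factorization was established under technical conditions by Li et al. (2021). Our local optimality condition is modeled on one of theirs. Complete saddle-to-saddle descriptions are known for diagonal linear networks (Pesme and Flammarion, 2023) and for ReLU networks on orthogonal data (Town et al., 2026).

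For tensors, Razin et al. (2022) extended their characterization of component norms to hierarchical factorizations, and Karnik et al. (2024) analyzed the tubal factorization. Ge et al. (2021) proved that a modified gradient flow performs deflation on orthogonally decomposable tensors.

The closest result to ours is that of Yarotsky et al. (2026). They use slow time and blow-up times to identify the limit of ordinary gradient flow for fully observed diagonal targets. On that class their description is more explicit than ours and does not follow from it. Their argument relies on orthogonality, which keeps the learning of one target component from disturbing the clocks of the others.

For homogeneous networks and general data, Kumar and Haupt (2025a) follow the flow up to the first saddle after the origin, assuming a non-degenerate escape direction. Kumar and Haupt (2025b) study flows initialized near later saddles, and list the description of the whole trajectory as open. Kunin et al. (2025) proposed the alternation between dormant and active neurons that underlies Equation (3) and Theorem 2, and proved it to be the limit of gradient flow for diagonal linear networks. The word "dormant" is theirs.

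Several of our tools are borrowed.

- Finiteness of the set of levels is a case of the theorem of Kurdyka et al. (2000) on generalized critical values.
- Generic perturbation of semialgebraic problems follows the approach of Drusvyatskiy et al. (2016).
- Self-similar coordinates for blow-up come from Giga and Kohn (1985).
- Our use of stable manifolds follows Lee et al. (2016) and Panageas and Piliouras (2017).
- The monotonicity in Lemma 4(a) appears in Razin et al. (2021).

## 7 Conclusion

We showed that for generic data and initialization, the tensor rank reached by gradient flow from a vanishing initialization never exceeds the number of transitions it has made.

Several questions remain open. We give no rate in $\alpha$, and we do not prove that different subsequences yield the same staircase. After a step that is neither bounded nor locally optimal, we show that the fit moves, but not that the loss strictly drops. Theorem 1(iii) is proved only for $N=3$. Lastly, noiseless low rank completion data may lie in the null set excluded by Proposition 1(b). Such data is covered by Proposition 2, Corollary 1(b) and Theorem 2, and by Theorem 1 after adding arbitrarily small noise with a density.

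## Appendix A: Deferred Proofs

### A.1 Notations and Standard Facts

A set is *thin* if it lies in a countable union of $C^1$ submanifolds of positive codimension. Thin sets are null. We write $\hat u=u/\|u\|$, and $\nabla_S$ for the gradient on the unit sphere of $E$.

**(F1) Semialgebraic geometry** (Bochnak et al., 1998; van den Dries, 1998).

- Sets defined by first order formulas from semialgebraic data are semialgebraic. Those with empty interior are thin.
- A semialgebraic family of non-empty sets has a semialgebraic selection. The members of a semialgebraic family have a uniformly bounded number of connected components.
- A semialgebraic map on an open set is $C^1$ off a relatively closed semialgebraic set of lower dimension. For non-empty semialgebraic $S$, $\dim(\overline S\setminus S)<\dim S$.
- A semialgebraic function on a ray is eventually $C^1$ and monotone, and grows at most polynomially.

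In particular, a bounded semialgebraic function $h$ on a ray satisfies $\rho h'(\rho)\to0$. Indeed, the limit exists in $[-\infty,\infty]$, and a non-zero limit would make $h$ unbounded.

**(F2) Łojasiewicz inequality** (see Kurdyka, 1998). Let $\phi$ be $C^1$ and semialgebraic, $K$ compact, and $v\in\mathbb R$. There are $c,\epsilon>0$ and $\kappa\in[0,1)$ such that $\|\nabla\phi\|\ge c|\phi-v|^\kappa$ on $K\cap\{0<|\phi-v|<\epsilon\}$. Consequently, bounded gradient trajectories of a polynomial converge to critical points.

**(F3) Center-stable manifolds** (Shub, 1987, Theorem III.7, applied to the time-one map). Consider $x'=\nabla H(x)$ for a polynomial $H$. Let $x^*$ be a critical point at which the Hessian has a positive eigenvalue. Then $x^*$ has an open neighborhood $U$ such that all points whose forward trajectories stay in $U$ lie on one $C^1$ disc of positive codimension.

Cover all such critical points by countably many of these neighborhoods, and pull the discs back by integer times. This shows that the points whose trajectories converge to such critical points form a thin set.

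### A.2 Useful Lemmas

#### A.2.1 Technical

**Lemma 1.** Let $\Lambda(z,\pi)$ be $C^1$ and semialgebraic on $\mathbb R^m\times\mathbb R^q$, and put $\phi_\pi(\theta)=\Lambda(AW(\theta),\pi)$. Let $Z_\pi$ be the set of limits of $AW(\theta)$ along sequences with $(1+\|\theta\|)\|\nabla\phi_\pi(\theta)\|\to0$.

(a) For every $\pi$, the function $\Lambda(\cdot,\pi)$ takes finitely many values on $Z_\pi$.

(b) For almost every $\pi$, points of $Z_\pi$ with the same value of $\Lambda$ have the same value of $\nabla_\pi\Lambda$.

*Proof.* The family $Z_\pi$ is semialgebraic. We first show that every $C^1$ semialgebraic curve $(z(\tau),\pi(\tau))$ on an open interval, with $z(\tau)\in Z_{\pi(\tau)}$, satisfies
$$\tfrac{d}{d\tau}\Lambda(z,\pi)=\langle\nabla_\pi\Lambda(z,\pi),\pi'\rangle. \tag{4}$$

For $\epsilon>0$, select $\theta(\tau,\epsilon)$ semialgebraically so that
$$\|AW(\theta)-z(\tau)\|<\epsilon,\qquad(1+\|\theta\|)\|\nabla\phi_{\pi(\tau)}(\theta)\|<\epsilon.$$
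This map is $C^1$ off a set of dimension at most one, whose closure meets $\{\epsilon=0\}$ in finitely many points. Let $I=[\tau_1,\tau_2]$ avoid these points. Then $\theta$ is $C^1$ on $I\times(0,\epsilon_0]$ for some $\epsilon_0>0$.

By (F1), $\max_{\tau\in I}\|\theta(\tau,\epsilon)\|$ is at most a power of $1/\epsilon$ for small $\epsilon$. Also, each coordinate $x$ of $\theta(\cdot,\epsilon)$ has a number of monotone pieces that is bounded independently of $\epsilon$. Integrating $|\partial_\tau x|/(1+|x|)$ over each piece and summing gives
$$\int_I\frac{\|\partial_\tau\theta\|}{1+\|\theta\|}\,d\tau=O(\log(1/\epsilon)).$$
By the chain rule,
$$\Big[\phi_{\pi(\tau)}(\theta(\tau,\epsilon))\Big]_{\tau_1}^{\tau_2}=\int_I\langle\nabla\phi_\pi(\theta),\partial_\tau\theta\rangle\,d\tau+\int_I\langle\nabla_\pi\Lambda(AW(\theta),\pi),\pi'\rangle\,d\tau.$$
The first integral is $O(\epsilon\log(1/\epsilon))$. Letting $\epsilon\to0$ gives the integrated form of (4) on every such $I$. By continuity, (4) holds everywhere.

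(a) If the set of values were infinite, it would contain an interval. We could then select $z(\tau)\in Z_\pi$ with $\Lambda(z(\tau),\pi)=\tau$, and this curve would be $C^1$ on a subinterval. Equation (4) would give $1=0$.

(b) The exceptional set is semialgebraic. Suppose it has non-empty interior. On some ball we can then select $C^1$ maps $z(\pi),\tilde z(\pi)\in Z_\pi$ with equal $\Lambda$ and different $\nabla_\pi\Lambda$. Applying (4) along coordinate lines shows that both values of $\nabla_\pi\Lambda$ equal the gradient of the single function $\pi\mapsto\Lambda(z(\pi),\pi)$. This is a contradiction. ∎

**Lemma 2.** For every $c>0$, the set $\{t\le T:(1+\|\theta(t)\|)\|\nabla\phi(\theta(t))\|\ge c\}$ has measure $o(T)$ as $T\to\infty$, uniformly over trajectories with $\|\theta(0)\|\le1$.

*Proof.* Fix $M,\epsilon>0$. We claim there is $\rho_0\ge1$ such that
$$\phi(\theta)\le B,\quad\|\theta\|\ge\rho_0,\quad\|\theta\|\|\nabla\phi(\theta)\|\le M\quad\Longrightarrow\quad|\langle\theta,\nabla\phi(\theta)\rangle|\le\epsilon.$$
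Otherwise (F1) gives a $C^1$ semialgebraic curve of counterexamples $\vartheta(\rho)$ with $\|\vartheta(\rho)\|=\rho$, defined for all large $\rho$. The functions $\vartheta/\rho$ and $\phi(\vartheta)$ are bounded. By (F1), $\vartheta'-\vartheta/\rho\to0$ and $\rho\langle\nabla\phi,\vartheta'\rangle\to0$. Since $\rho\|\nabla\phi\|\le M$,
$$\langle\nabla\phi,\vartheta\rangle=\rho\langle\nabla\phi,\vartheta'\rangle-\rho\langle\nabla\phi,\vartheta'-\vartheta/\rho\rangle\to0,$$
a contradiction.

Along a trajectory, whenever $\|\theta\|\ge\rho_0$ we therefore have
$$\tfrac{d}{dt}\|\theta\|^2=-2\langle\theta,\nabla\phi\rangle\le2\epsilon+2\|\theta\|^2\|\nabla\phi\|^2/M.$$
With (2), this yields
$$\sup_{t\le T}\|\theta(t)\|^2\le\rho_0^2+2\epsilon T+2B(1+\sqrt{BT})^2/M.$$
As $M$ and $\epsilon$ are arbitrary, the left side is $o(T)$ uniformly. By Markov's inequality and (2), the measure in the statement is at most $c^{-2}B\sup_{t\le T}(1+\|\theta(t)\|)^2=o(T)$. ∎

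**Lemma 3.** Let $I$ be an interval of slow time, possibly unbounded, on which $\phi^\alpha$ converges uniformly to a constant $v$. If $\theta^\alpha(\sigma)$ is bounded for some $\sigma\in I$, then the length of $\theta^\alpha$ over $I$ tends to zero.

*Proof.* Suppose $\|\theta^\alpha(\sigma)\|\le D$, and apply (F2) on the ball of radius $D+1$. Let $\epsilon_\alpha=\sup_I|\phi^\alpha-v|$. On a non-constant trajectory, $\phi=v$ at no more than one instant. Hence, for small $\alpha$, any arc over a subinterval of $I$ that stays in the ball has length
$$\int\|\nabla\phi\|\,dt\le c^{-1}\int|\phi-v|^{-\kappa}\|\nabla\phi\|^2dt\le\frac{2\epsilon_\alpha^{1-\kappa}}{c(1-\kappa)}.$$
For small $\alpha$ this is below $1$. So the trajectory stays in the ball throughout $I$, and the bound applies to all of it. ∎

#### A.2.2 Tensor Factorization

By homogeneity, a non-zero solution of $u'=\nabla f_{G(s)}(u)$ satisfies
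$$\big(\|u\|^{2-N}\big)'=-N(N-2)f_{G(s)}(\hat u),\qquad\hat u'=\|u\|^{N-2}\nabla_Sf_{G(s)}(\hat u). \tag{5}$$
Also, $T_G(\lambda u)=\lambda^{2-N}T_G(u)$ for $\lambda>0$. Being a maximal existence time, $T_G$ is lower semicontinuous, hence Borel.

**Lemma 4.** Fix a constant force $G$.

(a) Along a non-zero solution, $\gamma=f_G(\hat u)$ is non-decreasing. The solution blows up if and only if $\gamma$ becomes positive. Otherwise $\|u\|$ is non-increasing.

(b) The set $\Sigma_G=\{T_G=1\}$ is thin.

(c) If $G\ne0$, the set $\mathcal B_G=\{T_G=\infty\}$ is null.

(d) If $G\neq0$ and $N=3$, then $\mathcal B_G$ is thin.

*Proof.* (a) By (5), $\gamma'=\|u\|^{N-2}\|\nabla_Sf_G(\hat u)\|^2\ge0$. The remaining claims follow from the first equation in (5).

(b) Suppose $T_G(u(0))=1$. Then $\|u(s)\|^{2-N}=N(N-2)\int_s^1\gamma$, and $\gamma$ has a positive limit as $s\to1$. Define
$$x(\tau)=e^{-\tau/(N-2)}u(1-e^{-\tau}),\qquad\tau\ge0.$$
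Then $x(0)=u(0)$, and $\|x(\tau)\|$ has a finite positive limit. Since $\nabla f_G$ is homogeneous of degree $N-1$,
$$x'=\nabla H(x),\qquad H(x)=f_G(x)-\frac{\|x\|^2}{2(N-2)}.$$
By (F2), $x$ converges to a critical point $x^*\ne0$. There $\nabla f_G(x^*)=x^*/(N-2)$, so Euler's identity gives
$$\nabla^2H(x^*)x^*=(N-1)\nabla f_G(x^*)-\frac{x^*}{N-2}=x^*.$$
The Hessian thus has eigenvalue $1$, and (F3) applies.

(c) The function $f_G$ is affine in each coordinate, hence harmonic. So the time-one map $\Psi$ of its gradient flow preserves volume.

Let $K$ be the intersection of $\mathcal B_G$ with a ball about the origin. By (a), $\Psi(K)\subseteq K$, and the two sets have equal finite volume. Hence $\int_K(f_G\circ\Psi-f_G)=0$. The integrand is positive except at critical points of $f_G$, where it vanishes. These form a null set because $G\ne0$. Therefore $K$ is null.

(d) Let $V_n$ be the column space of the mode-$n$ matricization of $G$. The part of $u^n$ orthogonal to $V_n$ is constant and does not affect the rest of the dynamics. We may therefore assume $V_n=\mathbb R^{d_n}$ for all $n$.

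By (a) and (F2), a solution starting in $\mathcal B_G$ converges to a critical point $u^*$. If $u^*=0$, the conservation law forces $\|u^1\|=\|u^2\|$ initially, and this defines a thin set.

Otherwise one of the three vectors of $u^*$ is non-zero. Its contraction with $G$ is non-zero by our assumption on $V_n$, and this contraction is a block of $\nabla^2f_G(u^*)$. A non-zero symmetric matrix with zero trace has a positive eigenvalue, so (F3) applies. ∎

The next lemma is the core of the rank bound. Consider forces $G_0,\dots,G_j$ and durations $h=(h_0,\dots,h_{j-1})\in(0,\infty)^j$. Let $Q_i^h$ be the map that flows under $G_0$ for time $h_0$, then under $G_1$ for time $h_1$, and so on through $G_{i-1}$. In particular $Q_0^h$ is the identity. Each $Q_i^h$ is a diffeomorphism between open subsets of $E$.

Call $u\in E$ *pinned* by these forces and durations if one of the following holds:

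1. For some $i<j$, the point $Q_i^h(u)$ is defined and $T_{G_i}(Q_i^h(u))=h_i$.
2. $N=3$, $G_j\ne0$, and $Q_j^h(u)$ is defined and lies in $\mathcal B_{G_j}$.

**Lemma 5.** Let $\Gamma$ be a countable set of tensors. Almost every $a\in E^R$ has the following property. For all $j\ge0$, all $G_0,\dots,G_j\in\Gamma$ and all $h\in(0,\infty)^j$, at most $j$ of the components $a_1,\dots,a_R$ are pinned.

*Proof.* Fix $j$, the forces, a set of $j+1$ components, and the way each is pinned. There are countably many such choices.

A component pinned in the first way has the form
$$a_r=(Q_i^h)^{-1}\big(h_i^{-1/(N-2)}x_r\big),\qquad x_r\in\Sigma_{G_i}.$$
A component pinned in the second way has the form $a_r=(Q_j^h)^{-1}(x_r)$ with $x_r\in\mathcal B_{G_j}$. By Lemma 4, after countably many further choices, each $x_r$ lies in a fixed $C^1$ manifold of dimension at most $d-1$.

Both expressions are smooth in $(h,x_r)$ on their open domains. So the $j+1$ components, viewed as one point of $E^{j+1}$, lie in the $C^1$ image of a manifold of dimension at most
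$$j+(j+1)(d-1)=(j+1)d-1.$$
This image is null in $E^{j+1}$. ∎

**Lemma 6.** In a limit staircase, suppose $\tau_r<\infty$ and $G(\cdot)$ equals a constant $G$ on a left neighborhood of $\tau_r$. There are $\eta,b>0$, depending only on $G$ and $u_r$, such that for every $\delta>0$ some $\sigma\in(\tau_r-\delta,\tau_r)$ has the following property for all small $\alpha$. If $\|G^\alpha-G\|\le\eta$ on $[\sigma,\sigma']$, then
$$\sigma'<\tau_r+\delta\qquad\text{and}\qquad f_{G^\alpha}(\hat\theta_r^\alpha)\ge b\ \text{ on }[\sigma,\sigma'].$$

*Proof.* By Lemma 4(a), there is $\gamma_0>0$ with $f_G(\hat u_r)>\gamma_0$ near $\tau_r$. By Sard's theorem, choose a regular value $2b\in(0,\gamma_0)$ of $f_G$ on the unit sphere. By compactness, choose $\eta\in(0,b]$ such that $\langle\nabla_Sf_G,\nabla_Sf_{G'}\rangle>0$ on the level set $\{f_G=2b\}$ whenever $\|G'-G\|\le\eta$.

Take $\sigma\in(\tau_r-\delta,\tau_r)$ with
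$$f_G(\hat u_r(\sigma))>2b,\qquad\|u_r(\sigma)\|^{2-N}<N(N-2)b\delta.$$
For small $\alpha$, both inequalities also hold for $u=\theta_r^\alpha/\alpha$, which solves $u'=\nabla f_{G^\alpha(s)}(u)$ for all time.

By (5), on $[\sigma,\sigma']$ the quantity $f_G(\hat u)$ has positive derivative whenever it equals $2b$. It therefore stays at least $2b$, and $f_{G^\alpha}(\hat u)\ge2b-\eta\ge b$. By (5) again, $\|u\|^{2-N}$ decreases at rate at least $N(N-2)b$. Since it remains positive, $\sigma'-\sigma<\delta$. ∎

### A.3 Proof of Proposition 1

Lemma 1 with $\Lambda(z,y)=F(z-y)$ gives finiteness of the set of levels. It also gives (b), since $\nabla_y\Lambda=-\nabla F(z-y)$.

For the uniform bound in (a), take $\theta\in E^R$. By Carathéodory's theorem, $AW(\theta)=\sum_rc_rAP(\theta_r)$ with $c_r\in[0,R]$ and at most $m+1$ non-zero coefficients. Replace $\theta_r$ by $c_r^{1/N}\theta_r$. This preserves the fit, and multiplies $(1+\|\theta\|)\|\nabla\phi\|$ by at most $R$. Thus every stationary fit for width $R$ is also one for width $m+1$.

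For (c), fix $A$ and apply Lemma 1 to $\Lambda(z,M)=F(M(z-AW^*))$, where $M$ ranges over $m\times m$ matrices. For invertible $M$, the stationary fits of the problem $(MA,\tilde y)$, with $\tilde y=MAW^*$, are the points $Mz$ with $z\in Z_M$. Write $e=Mz-\tilde y$ and $g=\nabla F(e)$. Then $\nabla_M\Lambda=ge^\top M^{-\top}$. So for almost every $M$, two stationary fits of the same level satisfy $ge^\top=g'e'^\top$.

If the level is zero, then $e=e'=0$. Otherwise $\langle g,e\rangle\ge F(e)>0$ by convexity. Hence $e'=\lambda e$ and $g'=g/\lambda$ for some $\lambda\ne0$.

Along a sequence defining a stationary fit we have $\langle\theta,\nabla\phi\rangle\to0$. By Euler's identity this gives $\langle g,e+\tilde y\rangle=0$, and likewise
$$0=\langle g',e'+\tilde y\rangle=\langle g,e\rangle(1-1/\lambda).$$
So $\lambda=1$, and the two fits coincide.

We have shown that for every $A$, the operator $MA$ gives a regular problem for almost every $M$. The set of operators giving regular problems is semialgebraic, hence measurable. By Fubini's theorem, some invertible $M$ works for almost every $A$. Since $A\mapsto MA$ is a linear isomorphism, (c) follows. ∎

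### A.4 Proof of Proposition 2

By Lemma 2, $(1+\|\theta^\alpha\|)\|\nabla\phi(\theta^\alpha)\|\to0$ in measure on every bounded interval of slow time. Pass to a subsequence along which it tends to zero almost everywhere. By Helly's theorem and weak-$*$ compactness, we may also assume that $\phi^\alpha\to v$ pointwise and $G^\alpha\to G(\cdot)$ weak-$*$.

For almost every $s$, each limit point of the bounded sequence $z^\alpha(s)$ is then a stationary fit of level $v(s)$. So the monotone function $v$ takes finitely many values on a dense set, which makes it a step function. This proves (a).

If the problem is regular, all these limit points have the same force. Hence $G^\alpha(s)$ converges to that force, and by bounded convergence it equals $G(s)$ almost everywhere. This proves (b).

For (c), put $u^\alpha=\theta_r^\alpha/\alpha$. By (1) and homogeneity,
$$u^\alpha(s)-u_r(s)=\int_0^s\big(\nabla f_{G^\alpha}(u^\alpha)-\nabla f_{G^\alpha}(u_r)\big)+\int_0^s\nabla f_{G^\alpha-G}(u_r).$$
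Fix $\sigma<\tau_r$. The last integral tends to zero pointwise by weak-$*$ convergence, and uniformly on $[0,\sigma]$ by equicontinuity. While $\|u^\alpha-u_r\|\le1$, the first integrand is $O(\|u^\alpha-u_r\|)$. Grönwall's inequality completes the proof. ∎

### A.5 Proof of Theorem 1

Let $\Gamma$ be the set of forces of stationary fits. It is finite by regularity and Proposition 1(a), and it does not depend on $a$. Take $a$ as in Lemma 5, and consider any limit staircase. By Proposition 2(b), the force on step $i$ is a constant $G_i\in\Gamma$. Put $h_i=s_{i+1}-s_i$ for $i<J$. Then $u_r(s_i)=Q_i^h(a_r)$ whenever $\tau_r>s_i$.

(i) Suppose $\tau_r\le s_j$. Then $\tau_r=s_{i+1}$ for some $i<j$, so $T_{G_i}(Q_i^h(a_r))=h_i$. Thus $a_r$ is pinned by $G_0,\dots,G_j$ and $h_0,\dots,h_{j-1}$, and Lemma 5 gives $k_j\le j$.

Every other component has $\tau_r\ge s_{j+1}$. By Proposition 2(c), its weights are $O(\alpha)$ on $[0,\sigma]$, so it contributes $O(\alpha^N)$ to the end tensor.

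(ii) If $s_j$ is a drop, the claim on the diameter holds because the loss is Lipschitz in the fit.

Otherwise some component wakes at $s_j$. By Lemma 6, for small $\alpha$ we have $\|G^\alpha-G_{j-1}\|>\eta$ somewhere in $[s_j-\delta,s_j+\delta]$, with $\eta$ independent of $\delta$. On the other hand, $G^\alpha\to G_{j-1}$ at almost every point of step $j-1$. The claim follows because the force is Lipschitz in the fit.

Now suppose step $j-1$ is bounded, as witnessed at time $\sigma$, and that $v_j=v_{j-1}$. Take $\delta$ with $\sigma<s_j-\delta$ and $s_j+\delta<s_{j+1}$. By monotonicity, $\phi^\alpha\to v_j$ uniformly on $[\sigma,s_j+\delta]$. By Lemma 3, along a subsequence the weights stay bounded on this interval and their length tends to zero. This contradicts the claim on the diameter.

(iii) Suppose $v_J>\min\mathcal L$. Stationary fits lie in the range of $A$, so convexity of $\mathcal L$ gives $G_J\ne0$. Each component either wakes by time $s_J$ or satisfies $u_r(s_J)\in\mathcal B_{G_J}$. So all $R$ components are pinned, and Lemma 5 gives $R\le J$. ∎

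### A.6 Proof of Corollary 1

(a) At time $s$, set to zero the components with $\tau_r>s_j$. In each remaining component, shrink all vectors to the smallest of their norms. By Theorem 1(i) and the conservation law, this moves the weights by $O(\alpha)$.

Zero components remain zero, so the modified weights generate a balanced rank $j$ trajectory. As in (2), both flows stay in a fixed ball for time $T$. On that ball $\nabla\phi$ is Lipschitz, and Grönwall's inequality gives the claim.

(b) We first verify the hypothesis in the two stated cases. By Lemma 4(b,c) and scaling, all level sets of $T_{G_0}$, including $\{T_{G_0}=\infty\}$, are null. By Fubini's theorem, the times $T_{G_0}(a_r)$ are finite and distinct for almost every $a$.

Assumptions 2 and 3 of Razin et al. (2021) say that $a$ is balanced and that some $\bar r$ satisfies
$$c:=N^{N/2}f_{G_0}(\hat a_{\bar r})>0,\qquad c\,\|a_{\bar r}\|^{N-2}>\|G_0\|\,\|a_r\|^{N-2}\quad(r\ne\bar r).$$
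On the unit sphere $f_{G_0}\le N^{-N/2}\|G_0\|$. Hence (5) and Lemma 4(a) give, for $r\neq\bar r$,
$$T_{G_0}(a_{\bar r})\le\frac{N^{N/2}\|a_{\bar r}\|^{2-N}}{N(N-2)\,c}<\frac{N^{N/2}\|a_r\|^{2-N}}{N(N-2)\|G_0\|}\le T_{G_0}(a_r),$$
where the last two terms are infinite if $a_r=0$.

Now let $\bar r$ be the unique minimizer. In every limit staircase it is the only component that wakes at $s_1$. Let $\eta$ be given by Lemma 6; it depends only on $G_0$ and $a_{\bar r}$. Suppose the conclusion fails along a sequence of scales. Extract a limit staircase from that sequence, and take $\delta<s_2-s_1$.

By Lemma 6, the end tensor cannot stay in the ball of radius $\rho$ until time $s_1+\delta$. When it first reaches the sphere, the other components are $O(\alpha)$, so $\|P(\theta_{\bar r})\|\to\rho$. By the conservation law, $\|\theta_{\bar r}^n\|\to\rho^{1/N}$ for every $n$.

Rescale these vectors to norm $\rho^{1/N}$ and delete the other components. This moves the weights by $o(1)$, and yields a balanced rank one trajectory starting on the sphere. As in (a), the two end tensors stay within $o(1)$ for time $T$, a contradiction. ∎

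### A.7 Proof of Corollary 2

Pass to a subsequence along which $\theta^\alpha(\sigma)\to\theta^*$ for some $\sigma>s_J$. By Theorem 1(i), $\theta^*$ has at most $J$ non-zero components. Also $\phi(\theta^*)=v_J=\min\mathcal L$.

On $[\sigma,\infty)$ we have $v_J\le\phi^\alpha\le\phi^\alpha(\sigma)\to v_J$. By Lemma 3, the entire remaining length of the trajectory tends to zero. So the flow converges, and its limit tends to $\theta^*$.

For the last claim, fix $J$ with $Jd<m$. Consider the pairs $(\theta,A)$ with $\theta\in E^J$, $W(\theta)\ne W^*$ and $A(W(\theta)-W^*)=0$. They form a submanifold of codimension $m$, since the defining equations are independent in $A$. Its dimension is smaller than that of the space of operators, so its projection to that space is null. Outside the union of these projections over $J$, the only tensor of rank at most $J$ that can have zero loss is $W^*$. ∎

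### A.8 Proof of Theorem 2

**The exceptional set.** A function on a separable metric space has countably many strict local minimizers. Let $\Gamma$ be the countable set of forces at strict local minimizers of $F(\cdot-y)$ on $X_0,\dots,X_R$. Exclude the null set of Lemma 5.

We exclude one more null set. Fix $G_0,\dots,G_j\in\Gamma$ with $G_j\ne0$, and distinct indices $r_0,\dots,r_j$. Where they are defined and finite, the durations
$$h_i=T_{G_i}\big(Q_i^h(a_{r_i})\big),\qquad i<j,$$
are recursively determined Borel functions of $a_{r_0},\dots,a_{r_{j-1}}$. Given these components, Lemma 4(c) shows that $Q_j^h(a_{r_j})\in\mathcal B_{G_j}$ only for $a_{r_j}$ in a null set. By Fubini's theorem this event is null. We exclude it for all of the countably many choices.

We now argue by induction on $j$. Suppose steps $0,\dots,j$ are locally optimal and exactly one component woke at each of $s_1,\dots,s_j$. Let $z^*$ be the limiting fit on step $j$. Below, "dormant" refers to the components with $\tau_r>s_j$.

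**A barrier.** For every small $\zeta>0$ there is $\beta>0$ such that no weights satisfy all of the following:

- the dormant components have norm at most $\beta$;
- $\phi(\theta)\le v_j+\beta$;
- $\|AW(\theta)-z^*\|=\zeta$.

Otherwise, letting $\beta\to0$ would produce a point of $X_j$ at distance $\zeta$ from $z^*$ with loss at most $v_j$. This contradicts strict local minimality.

Consequently, from any fixed time in step $j$ and for small $\alpha$, the fit stays within $\zeta$ of $z^*$ for as long as the dormant components have norm at most $\beta$.

**The next transition.** Suppose $s_{j+1}$ is finite but no component wakes there. Then the dormant components remain $O(\alpha)$ slightly beyond $s_{j+1}$. By the barrier, the fit still converges to $z^*$ there, so $s_{j+1}$ is not a drop either. This is impossible.

Hence $s_{j+1}$ is the smallest $\tau_r$ among the dormant components, which gives the stated formula. It is infinite if $G_j=0$ or $j=R$. Otherwise it is finite, by our second exclusion. In that case $k_{j+1}\ge j+1$.

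The components awake at $s_{j+1}$ are pinned in the first way, which involves only $G_0,\dots,G_j\in\Gamma$ and $h_0,\dots,h_j$. Lemma 5 gives $k_{j+1}\le j+1$. So exactly one component $r$ wakes at $s_{j+1}$.

**The loss drops.** Take $\delta$ smaller than the lengths of steps $j$ and $j+1$, and let $\eta,b,\sigma$ be given by Lemma 6. Choose $\zeta$ so small that fits within $\zeta$ of $z^*$ have force within $\eta$ of $G_j$. Let $\beta$ be given by the barrier.

The other dormant components are $O(\alpha)$ until $s_{j+1}+\delta$. By the barrier and Lemma 6, $\|\theta_r\|$ must therefore grow from $O(\alpha)$ to $\beta$ during $[\sigma,s_{j+1}+\delta]$. Until it does, $\frac{d}{dt}\|\theta_r\|\ge Nb\|\theta_r\|^{N-1}$ in original time. Meanwhile the loss decreases by at least
$$\int\Big(\tfrac{d}{dt}\|\theta_r\|\Big)^2dt\ \ge\ \int_{\beta/2}^{\beta}Nb\rho^{N-1}d\rho=b\beta^N(1-2^{-N}).$$
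This is positive and independent of $\alpha$, so $v_{j+1}<v_j$. ∎

### A.9 Proof of Proposition 3

The $i$'th coordinates of the weight vectors evolve independently of all other coordinates. They form a factorization with all mode dimensions equal to one and loss $(z-y_i)^2/(2m)$. By Euler's identity, its stationary fits satisfy $z(z-y_i)=0$, so this scalar problem is regular.

As in Subappendix A.6, almost surely a unique component $r(i)$ has the smallest blow-up time $t_i<\infty$ in the scalar problem. Step $0$ is bounded, so by Theorem 1(ii) the loss drops at $t_i$, necessarily to zero. The force then vanishes, and no other component wakes.

Hence, after $t_i$, the product of the $i$'th coordinates of component $r(i)$ tends to $y_i$. By the conservation law, these coordinates are bounded. They tend to zero before $t_i$, and the $i$'th coordinates of all other components tend to zero at all slow times.

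The times $t_i$ are independent and have no atoms, so they are almost surely distinct. They are the transitions of the full problem. The indices $r(i)$ are independent, and uniform by symmetry.

If these indices are all different, the end tensor converges on step $j$ to a diagonal tensor with $j$ non-zero entries, which has rank $j$. If they all coincide, only one component ever wakes. The two events have the stated probabilities. ∎
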